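# Which Language Models Can Be Reached by Transduction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing the output of a language model through a finite-state transducer yields another language model. Existing work starts from the transducer and computes probabilities under the result. We start from two models and ask whether any transducer turns the first exactly into the second. For every deterministic finite-state source with rational weights, we identify a threshold on the target's tail exponent below which transducers reach the same finite-state targets as arbitrary functions. In that range, a transducer exists exactly when the source probabilities can be bin-packed into the target probabilities, and this is decidable. The threshold is sharp, and it depends on arithmetic. For an $n$-gram source with full support it equals the source's own exponent, unless one prime divides the probability of every cycle, in which case it is zero. Under a further condition on the source, we also characterize when the transducer can be chosen to have finite quotient–remainder decompositions.

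## 1 Introduction

Post-processing a language model (LM) changes the distribution being sampled. Snæbjarnarson et al. (2026a) treat the result as a model in its own right. A source model $p$ and a function $f$ computed by a finite-state transducer (FST) define the *transduced language model* $p\circ f$, the law of $f(X)$ for $X\sim p$. Their algorithms take $f$ as given. Suppose instead that we are given $p$ and a desired model $q$. Is there an FST with $p\circ f=q$? We call this the **realization problem**.

The answer is delicate even when $q$ is a fair coin.

**Example 1.** Let $p$ draw $\mathtt a$, $\mathtt b$ and the end-of-string symbol with probability $1/3$ each. Then $p(\mathtt a^*)=1/2$, so testing for a $\mathtt b$ produces a fair coin.

**Example 2.** Change the three probabilities to $2/5$, $2/5$ and $1/5$. Each string is less probable than the set of longer strings, so greedy selection in order of length gives a set of probability $1/2$. No such set is regular. If a deterministic automaton for $L$ has start vector $\alpha$, arc-count matrix $T$ and acceptance vector $\phi$, then
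$$p(L)=\alpha(5I-2T)^{-1}\phi .$$
The determinant of $5I-2T$ is odd, so $p(L)\ne1/2$.

This work shows that, for finite-state targets with a smaller tail exponent than the source, a prime dividing cycle probabilities is the only reason a transducer can fail where an arbitrary function succeeds. We describe three obstructions (§3), characterize the reachable targets (§4), and give conditions for reaching them with finite decompositions (§5).

The main difficulty in the construction (§6) is that the source string can end at any moment. The transducer must then finish its output with no further randomness. Finitely many states have to compensate exactly for infinitely many such forced endings.

## 2 Background

**Strings and language models.** An LM is a probability distribution on the finite strings over a finite alphabet. The empty string is $\varepsilon$. The cylinder $\langle K\rangle$ consists of all extensions of strings in $K$, and $\vec p(x)=p(\langle x\rangle)$. We write $\mathbf 1_y$ for the point mass at $y$, and $y\cdot q$ for the law of $yY$ with $Y\sim q$.

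**Finite-state models.** An LM is **finite-state over** a ring $A\subseteq\mathbb R$ if
$$q(y)=\lambda M_y\rho,\qquad M_y=M_{y_1}\cdots M_{y_n},$$
where all entries are nonnegative elements of $A$, $\lambda\mathbf 1=1$, and $\sum_aM_a\mathbf 1+\rho=\mathbf 1$. Automata are trim, and $q_i$ denotes the LM started in state $i$. Unless specified, $A=\mathbb Q$. Over $\mathbb Q$, the two normalization conditions can always be arranged by rescaling states.

A **source** is a finite-state LM whose automaton is deterministic. This includes $n$-gram models with rational probabilities. The weight $w$ of a path is the product of its arc weights, and $D$ is the least common denominator of the source's arc weights.

**Transducers.** All functions are total. We call $q$ an **image** of $p$ if $q=p\circ f$ for some function $f$, and a **transduction** of $p$ if $f$ can be computed by an FST. A function is **sequential** if it is computed by a deterministic transducer that may append a final string when its input ends.

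Every function computed by an FST is computed by an unambiguous one (Berstel, 1979, Ch. IV). Multiply that transducer with the source automaton, give weight 1 to arcs that scan nothing, and trim. In this **product machine**, distinct paths between the same two states scan distinct inputs. Let $E$ hold the weights of arcs that emit nothing, and $T_a$ those of arcs that emit $a$. The accepting paths have total weight 1, so $\sum_kE^k$ converges, and
$$(p\circ f)(y)=\lambda M_y\rho,\qquad M_a=T_a(I-E)^{-1},\tag{1}$$
for suitable nonnegative rational $\lambda,\rho$. Hence every transduction of a source is finite-state, and regular sets have rational probability.

**Decompositions.** Following Snæbjarnarson et al. (2026a), the precover of $y$ is $\mathcal P(y)=f^{-1}(\langle y\rangle)$. Its quotient $\mathcal Q(y)$ consists of the prefix-minimal $x$ with $\langle x\rangle\subseteq\mathcal P(y)$. Its remainder is $\mathcal R(y)=\mathcal P(y)\setminus\langle\mathcal Q(y)\rangle$. For $q=p\circ f$,
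$$\vec q(y)=\sum_{x\in\mathcal Q(y)}\vec p(x)+\sum_{x\in\mathcal R(y)}p(x).\tag{2}$$
We say that $f$ has **finite decompositions** if both sets are finite for every $y$.

## 3 Three Obstructions

**Packing.** A function cannot divide one string's probability between two outputs. A finite set $F$ of source strings **packs** into $q$ if some map $g$ from $F$ to target strings satisfies $p(g^{-1}(y))\le q(y)$ for all $y$.

**Proposition 3.1.** *For any LMs $p,q$, the following are equivalent: (i) $q$ is an image of $p$; (ii) $q$ is a limit of images of $p$ in total variation; (iii) every finite set packs into $q$.*

*Proof.* We may ignore strings with $p(x)=0$. Clearly (i) implies (ii).

Suppose $p\circ g_n\to q$ and $F$ is finite. For large $n$ we have $q(g_n(x))\ge p(x)/2$ on $F$, which leaves finitely many possibilities for $g_n|_F$. One that occurs infinitely often is a packing.

Under (iii), each string has finitely many feasible outputs. Kőnig's lemma gives $g$ with $p\circ g\le q$ pointwise, and both sides sum to 1. ∎

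**Tails.** The **tail exponent** of an LM is
$$\sigma(q)=\inf\Big\{s>0:\sum_yq(y)^s<\infty\Big\}\in[0,1].$$
If the $k$th most probable string has probability of order $k^{-\alpha}$, as in Zipf's law, then $\sigma(q)=1/\alpha$. Since $z\mapsto z^s$ is subadditive for $s\le1$, every image $q$ of $p$ has $\sigma(q)\le\sigma(p)$.

For a strongly connected component $C$ of the source, define $\sigma_C$ in the same way, summing $w^s$ over the paths inside $C$. An accepting path consists of boundedly many paths inside components, joined by single arcs. Conversely, a path inside a component extends to an accepting path at bounded cost. Thus $\sigma(p)=\max_C\sigma_C$. The same extension argument shows that $\sigma_C$ is unchanged if we count only closed paths at a fixed state of $C$.

**Primes.** Let $\nu_\ell$ be the $\ell$-adic valuation. A prime $\ell$ **divides** a rational $r$ if $\nu_\ell(r)>0$. A component is **coprime** if, for each prime, it has a cycle whose weight that prime does not divide. Cycles are nonempty closed paths, and it suffices to test the simple ones. Define
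$$\sigma^*(p)=\max\{\sigma_C: C\text{ is coprime}\},\qquad\max\emptyset=0 .$$
An $n$-gram model with full support has just one component containing cycles, so $\sigma^*(p)$ is either $\sigma(p)$ or $0$. Examples 1 and 2 show the two cases.

## 4 Characterizing the Transductions

By (1), only finite-state targets need be considered. They may be nondeterministic.

**Theorem 4.1.** *Let $p$ be a source and $q$ a finite-state LM with $\sigma(q)<\sigma^*(p)$. The following are equivalent:*

1. *$q=p\circ f$ for a sequential function $f$;*
2. *$q$ is a transduction of $p$;*
3. *$q$ is an image of $p$;*
4. *$q$ is a limit of images of $p$ in total variation;*
5. *every finite set of source strings packs into $q$.*

*Proof.* The implications $1\Rightarrow2\Rightarrow3$ are immediate, and Proposition 3.1 makes 3–5 equivalent. Proposition 6.3 gives $5\Rightarrow1$. ∎

So a target in this range that can be approximated arbitrarily well, even by uncomputable functions, is produced exactly by a deterministic transducer. The next result shows that the threshold is the right one.

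**Theorem 4.2.** *(a) If a source has $\sigma^*(p)<\sigma(p)$, then the exponents of its finite-state images that are not transductions are dense in $[\sigma^*(p),\sigma(p)]$.*

*(b) There is a bigram source with $\sigma^*(p)=\sigma(p)$ whose reversal, a finite-state image with the same exponent, is not a transduction of it.*

Proof: see §B.

**Corollary 4.3.** *Given a source $p$ and a finite-state LM $q$ with $\sigma(q)\notin[\sigma^*(p),\sigma(p)]$, one can decide whether $q$ is a transduction of $p$, and find a transducer if so. For a full-support $n$-gram source with a coprime component, this covers every target with $\sigma(q)\neq\sigma(p)$.*

*Proof.* Run two searches in parallel. The first enumerates sequential transducers and tests $p\circ f=q$, using decidability of equivalence for rational probabilistic automata (Tzeng, 1992). The second looks for a finite set that does not pack. Packing is decidable because the outputs with $q(y)\ge\delta$ can be listed by enumerating strings until less than $\delta$ of the mass remains.

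If the second search fails, $q$ is an image. Then $\sigma(q)\le\sigma(p)$, so $\sigma(q)<\sigma^*(p)$ and the first search succeeds. ∎

For random typing, packing has a closed form. Let $u_N$ draw each of $N-1\ge2$ letters, and the end-of-string symbol, with probability $1/N$. Write $\{z\}$ for the fractional part of $z$.

**Corollary 4.4.** *A finite-state LM $q$ with $\sigma(q)<\log(N-1)/\log N$ is a transduction of $u_N$ if and only if*
$$\sum_y\{N^kq(y)\}\le(N-1)^k\qquad\text{for all }k\ge1.\tag{3}$$
*Every finite-state LM is a transduction of $u_N$ for all sufficiently large $N$.*

*Proof.* We have $\sigma^*(u_N)=\log(N-1)/\log N$. The target offers $\sum_y\lfloor N^kq(y)\rfloor$ slots of size $N^{-k}$, and the source strings shorter than $k$ need $N^k-(N-1)^k$ of them. So (3) is necessary. Strings of length $k-1$ take one slot each, so (3) also lets any packing of the shorter strings be extended to them.

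The length of a string drawn from $q$ has an exponential tail. By Hölder's inequality, $S=\sum_yq(y)^s$ is therefore finite for some $s<1$. Since $\{z\}\le z^s$ and $S\ge1$, the left side of (3) is at most $(SN^s)^k$. For large $N$, both (3) and the exponent condition hold. ∎

## 5 Conditions for Finite Decompositions

In Example 1, one precover is $\mathtt a^*$, an infinite remainder. Some decomposition is infinite whichever transducer we choose, since a finite sum in (2) lies in $\mathbb Z[1/3]$. In general, finite decompositions force $\vec q(y)\in\mathbb Z[1/D]$. For the following sources, nothing more is needed.

A state $t$ is **rich** if:

- each prime factor of $D$ divides the denominator of the weight of some cycle at $t$;
- for each other prime $\ell$, there are a path from the initial state to $t$ and two distinct first-return cycles at $t$, none of whose weights $\ell$ divides.

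For a unigram source, this says that each prime not dividing $D$ fails to divide at least two letter probabilities. In particular, the state of $u_N$ is rich.

**Theorem 5.1.** *Let a component $C$ of a source $p$ contain a rich state, and let $q$ be a finite-state LM with $\sigma(q)<\sigma_C$. Then $q=p\circ f$ for an FST with finite decompositions if and only if $q$ is an image of $p$ and $\vec q(y)\in\mathbb Z[1/D]$ for all $y$.*

*Proof.* Necessity follows from (2). For sufficiency, Lemma A.3 shows that $q$ is finite-state over $\mathbb Z[1/D]$. Apply Propositions 3.1 and 6.3. ∎

**Proposition 5.2.** *If a unigram source has at least two letters of positive probability and its state is not rich, the conclusion of Theorem 5.1 fails for some finite-state $q$ with $\sigma(q)<\sigma(p)$.*

Proof: see §B.

## 6 Constructing the Transducer

Fix a state $t$ in a component $C$ with $\sigma_C>0$. One construction serves three settings, each with its own meaning of **admissible**.

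| Setting | Ring $A$ | Assumption | Prefix-free sets | Events | Functions |
|---|---|---|---|---|---|
| R | $\mathbb R$ | none | all | all | all |
| Q | $\mathbb Q$ | $C$ coprime | regular | regular | sequential |
| F | $\mathbb Z[1/D]$ | $t$ rich | finite | finite unions of sets $\{x\}$ and $\langle x\rangle$ | sequential and local |

A function is **local** if, for every $n$, there is an $N$ such that the truncation of $f(x)$ to $n$ symbols depends only on the truncation of $x$ to $N$ symbols. For $|y|=n$, the strings of $\mathcal Q(y)\cup\mathcal R(y)$ then have length at most $N$. So local functions have finite decompositions.

In each setting, $A$ is dense in $\mathbb R$. Admissible events form a Boolean algebra and have probabilities in $A$.

### 6.1 Codes with Prescribed Weights

A **loop** is a string labeling a path from $t$ to $t$. A **code** is a prefix-free set $K$ of loops, with weight
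$$w(K)=\sum_{x\in K}w(x)=p_t(\langle K\rangle).$$
Codes are **separated** if their cylinders are pairwise disjoint. Weights multiply under concatenation and add under unions of separated codes. After a codeword has been read, the rest of the input again has law $p_t$.

**Lemma 6.1.** *(a) For $0<s<\sigma_C$ there is $\kappa\in(0,1)$ such that any finitely many nonnegative $d_j\in A$ with $\sum_jd_j^s\le\kappa$ are the weights of separated admissible codes.*

*(b) There is an admissible prefix-free set $X_0$ of strings leading from the initial state to $t$ such that $p(\langle X_0\rangle)$ is a power of $1/D$.*

Proof: see §A. This is the only part of the construction that uses coprimality or richness.

### 6.2 Simulation from a Finite Seed

We first allow the transducer a finite random seed. The seed specifies, for each target state, how to finish if no codeword is completed. It is consulted at most once, so one seed suffices for inputs of every length.

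**Lemma 6.2.** *Let $q$ be finite-state over $A$ with $\sigma(q)<\sigma_C$. There are an $A$-valued distribution $\pi$ on a finite set and admissible functions $f_{i,\xi}$ such that, for every state $i$ of $q$,*
$$q_i=\sum_\xi\pi(\xi)\,(p_t\circ f_{i,\xi}).$$

*Proof.* Fix $s\in(\sigma(q),\sigma_C)$ and its $\kappa$. By trimness, for any states $i,j$ there are strings $y',y''$ and $c>0$ with $q(y'yy'')\ge cM_y[i,j]$ for all $y$. Hence
$$\Phi_k:=\sum_{|y|=k}\sum_{i,j}M_y[i,j]^s\longrightarrow0.\tag{4}$$
Choose $k\ge1$ with $\Phi_k\le\kappa/2$. By induction on string length, the $q_i$ are the unique solution of
$$q_i=\sum_{|y|<k}(M_y\rho)_i\mathbf 1_y+\sum_{|y|=k,\;j}M_y[i,j]\;y\cdot q_j.\tag{5}$$

Let $\mu_i=\sum_{|y|<k}q_i(y)$, which is at least $1-\Phi_k>1/2$. Take a small positive $\eta\in A$. By density, there is an $A$-valued distribution $\pi_i$ on $\{y:|y|<k,\ q_i(y)>0\}$ so close to $q_i/\mu_i$ that
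$$d_i(y):=q_i(y)-(\mu_i-\eta)\pi_i(y)\ge0\qquad(|y|<k).$$
These numbers sum to $\eta$, so $\sum_yd_i(y)^s\le\kappa/2$ if $\eta$ is small enough. For each $i$, Lemma 6.1 gives a separated family of admissible codes: $K_{i,y,j}$ of weight $M_y[i,j]$ for $|y|=k$, and $K_{i,y}$ of weight $d_i(y)$ for $|y|<k$.

Let $\xi=(\xi_i)_i$ have law $\pi=\prod_i\pi_i$, and define
$$f_{i,\xi}(x)=\begin{cases}y\,f_{j,\xi}(x')&\text{if }x=ux'\text{ with }u\in K_{i,y,j},\\ y&\text{if }x\in\langle K_{i,y}\rangle,\\ \xi_i&\text{otherwise.}\end{cases}$$
The codes have weight below 1, so they omit $\varepsilon$ and the recursion terminates. The last case has probability $\mu_i-\eta$, so
$$p_t\circ f_{i,\xi}=(\mu_i-\eta)\mathbf 1_{\xi_i}+\sum_{|y|<k}d_i(y)\mathbf 1_y+\sum_{|y|=k,\;j}M_y[i,j]\;y\cdot(p_t\circ f_{j,\xi}).$$
Averaging over $\xi$ gives a solution of (5), which is therefore $(q_i)_i$.

In settings Q and F, a deterministic automaton recognizes the codewords, so $f_{i,\xi}$ is sequential. In setting F, each round inspects boundedly many symbols and either finishes or emits $k\ge1$ symbols. So $f_{i,\xi}$ is also local. ∎

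### 6.3 Removing the Seed

We now follow a packing on the most probable source strings. The other strings supply the seed and fill the remaining gaps exactly.

**Proposition 6.3.** *Let $q$ be finite-state over $A$ with $\sigma(q)<\sigma_C$. If every finite set packs into $q$, then $q=p\circ f$ for an admissible $f$.*

*Proof.* Fix $\sigma(q)<s<s'<\sigma_C$, the constant $\kappa$ for $s$, and the objects of Lemma 6.2. Let $L$ be a power of $D$ with $L^{-s}\le\kappa/2$. Let $\delta$ be a small power of $1/D$. Implied constants below do not depend on $\delta$ or on later choices.

*Step 1: demands.* Call $x$ **heavy** if $p(x)>\delta$, and let $g$ pack the heavy strings. For every $k$,
$$q=\sum_{|y|<k}q(y)\mathbf 1_y+\sum_{|y|=k,\;j,\;\xi}(\lambda M_y)_j\,\pi(\xi)\;y\cdot(p_t\circ f_{j,\xi}).\tag{6}$$
Call the coefficients of the second sum **continuing demands**. By (4), we can choose $k$ so that their $s$th powers sum to at most $\delta^s$, and so that every $g(x)$ is shorter than $k$. The **stopping demands** are $q(y)-p(g^{-1}(y))$ for $|y|<k$.

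All demands are nonnegative elements of $A$. They sum to the probability of the non-heavy strings, and their $s$th powers sum to $O(1)$. Call a demand **large** if it exceeds $2L\delta$, and **small** otherwise. There are $O(\delta^{-s})$ large demands, all of them stopping demands.

*Step 2: cells.* A **port** is an event $\langle X_0K\rangle$ with $K$ an admissible code. A finite disjoint union of ports is a port. Lemma 6.1 with exponent $s'$ gives $\Omega(\delta^{-s'})$ disjoint ports of probability exactly $\delta$, which we call **cells**. They contain no heavy string.

Appending codes to the code of a cell shows the following.

> (∗) A cell contains disjoint ports of any nonnegative probabilities $d_j\in A$ with $\sum_j(d_j/\delta)^s\le\kappa$.

A **block** is a union of $2L$ cells. It contains an admissible event of any probability $d\in A\cap[0,2L\delta]$. To see this, assume $d\le L\delta$ by taking complements, and use $\lfloor d/\delta\rfloor$ whole cells. Divide the rest into at most $L$ parts in $A\cap[0,\delta/L]$, and apply (∗) to each part in a separate cell.

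*Step 3: small demands.* Divide each small demand into at most $2L^2$ parts $d\in A\cap[0,\delta/L]$. The numbers $(d/\delta)^s$ are at most $\kappa/2$ and sum to $O(\delta^{-s})$. Group them greedily into $O(\delta^{-s})$ groups, each of sum at most $\kappa$. Apply (∗) with one cell per group. This gives disjoint ports whose probabilities are exactly the small demands.

*Step 4: large demands.* Group the untouched cells into as many blocks as possible. Since $s'>s$, for small $\delta$ there are more blocks than large demands.

All other unassigned strings can be divided into finitely many admissible events of probability at most $\delta$, which we call **scraps**. What remains of a cell is one scrap. Among the non-heavy strings outside the cells, split off singletons until the rest has probability at most $\delta$.

The blocks and scraps have the same total probability as the large demands. Lay those demands end to end on an interval and mark their boundaries. Cover the interval from left to right, using probability as length. Place any remaining scrap, unless a mark would fall in its interior. In that case, or when no scraps remain, place a block.

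While scraps remain, every block placed covers a new mark, so the blocks do not run out too soon. No scrap has an interior mark. No block has two, because large demands exceed $2L\delta$. All positions lie in $A$, so Step 2 lets us cut each marked block exactly. Every large demand now has its own admissible event.

*Step 5: the function.* Let $f=g$ on heavy strings, and $f=y$ on the event for the stopping demand of $y$. On the port $\langle X_0K\rangle$ for the continuing demand $(y,j,\xi)$, put $f(ux')=y\,f_{j,\xi}(x')$ for $u\in X_0K$. Then $p\circ f=q$ by (6).

In settings Q and F, one deterministic automaton tracks all these finitely many events. On entering a continuing port it emits $y$ and passes control to $f_{j,\xi}$. Otherwise it emits its answer when the input ends. So $f$ is sequential. In setting F, membership in the events depends on boundedly many symbols, so $f$ is local. ∎

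## 7 Conclusion

Below the threshold $\sigma^*(p)$, restricting post-processing to finitely many states loses no finite-state target, and the realization problem reduces to packing. Above $\sigma(p)$, no target is reachable. Any gap between the two is caused by primes dividing cycle weights, and transducers are weaker than functions at a dense set of exponents in that gap. For rich sources, requiring finite decompositions adds a single condition on denominators. Related work and open cases are discussed in §C and §D.

## A Proofs of the Arithmetic Lemmas

### A.1 Codes

We keep the notation of §6. First-return loops form a prefix-free set. There are at least two of them, since otherwise $\sigma_C=0$. Hence the weights of nonempty loops are bounded by some $\beta<1$.

If positive $a_1,\dots,a_n\in A$ generate the unit ideal, then every $d\in A$ can be written as
$$d=\sum_ia_id_i,\quad\text{with }d_i\in A\text{ arbitrarily close to }d\Big/\sum_ja_j.\tag{7}$$
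Indeed, take $c_i\in A$ with $\sum_ic_ia_i=1$ and $\bar d\in A$ close to that ratio, and put $d_i=\bar d+c_i(d-\bar d\sum_ja_j)$.

Call a finite set of paths **unimodular** if their weights generate the unit ideal of $A$. Concatenations of unimodular codes are unimodular.

**Lemma A.1.** *There are two separated unimodular codes $U,V$, and a unimodular prefix-free set $X$ of strings leading from the initial state to $t$.*

*Proof.* When $A$ is a field, singletons suffice. In setting F, let $P$ be a nonempty finite set of primes not dividing $D$ that includes every such prime dividing an arc weight.

For each $\ell\in P$, richness gives uncountably many infinite concatenations of loops whose weights $\ell$ does not divide. Choose two for each $\ell$, all distinct. Cut them at visits to $t$ late enough to make them pairwise prefix-incomparable, and put one of each pair in $U$ and the other in $V$. For $X$, do the same with one infinite string per prime, starting with the entry path that richness provides. ∎

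**Lemma A.2.** *There is $\gamma\in(0,1]$ such that every $d\in A\cap[0,\gamma]$ is the weight of an admissible code.*

*Proof. Step 1: moving primes into denominators.* This step and the next concern settings Q and F. Let $\ell_1,\dots,\ell_h$ be the primes that are invertible in $A$ and occur in the numerator or denominator of an arc weight. For each $\ell=\ell_i$, we find an admissible code $K_i$ with $\nu_\ell(w(K_i))<0$. In setting F, richness supplies a single such loop.

In setting Q, take a cycle $c$ of $C$ with $\nu_\ell(w(c))\le0$. Let $x$ lead from $t$ to its base state, and let $x'$ lead back. If the valuation is negative, use $\{xc^kx'\}$ for large $k$.

If it is zero, append to $x'$ one of two distinct first-return loops so that $x'$ is not a prefix of $ccc\cdots$. For $k\ge|x'|$, the set $x(c^k)^*x'$ is then a regular code of weight
$$\frac{w(xx')}{1-w(c)^k}.$$
By Euler's theorem, $k$ can be chosen so that an arbitrarily high power of $\ell$ divides $1-w(c)^k$.

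*Step 2: splitting on a lattice.* Let $Z_1,\dots,Z_m$ list the singletons $\{x\}$ for $x\in VV$, together with the codes $VU^iVK_i^n$ for $1\le i\le h$. Take $n$ so large that each of the latter has weight of negative $\ell_i$-adic valuation. These codes are separated and lie in $\langle V\rangle$. Put $\omega_i=w(Z_i)$ and $\omega=\sum_i\omega_i<1$.

Each prime outside $\ell_1,\dots,\ell_h$ has valuation zero on the weight of some loop in $VV$. Therefore $\sum_i\mathbb Z\omega_i=B^{-1}\mathbb Z$ for a positive integer $B$ divisible by every prime factor of $D$. In setting F this gives $A=\mathbb Z[1/B]$. Choose integers $c_i$ with $\sum_ic_i\omega_i=1/B$, and put $H=1+B\max_i|c_i|$.

For $0<\zeta\le1$ and $\tau\in(\zeta/B)\mathbb Z$, there are $r_i\in\zeta\mathbb Z$ with
$$\tau=\sum_i\omega_ir_i,\qquad|r_i-\tau/\omega|\le H.\tag{8}$$
Indeed, take $\bar r\in\zeta\mathbb Z$ within $\zeta$ of $\tau/\omega$. Then $\tau-\omega\bar r=b\zeta/B$ for an integer $b$ with $|b|\le B$. Set $r_i=\bar r+bc_i\zeta$.

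In setting R, take the single code $Z_1=V$. Then (8) holds with $H=0$ and $r_1=\tau/\omega$, and no lattice is needed.

*Step 3: digit expansions.* Choose integers $L\ge1$ and $J$ with
$$L/\omega-H\ge L,\qquad J\ge(L+1)/\omega+H.$$
Fix $u\in U$ and $v\in V$. The loops $z_j=u^jvu^{J-j}$, for $1\le j\le J$, are separated from each other and from the $Z_i$. Each has weight $e=w(u)^Jw(v)$. For every $r\in A\cap(0,J]$, we construct an admissible code $G_r$ of weight $er$.

First let $r\in[L,J]$. Put $j=\lfloor r-L\rfloor$ and apply (8) to $\tau=r-j\in[L,L+1)$. The resulting $r_i$ lie in $[L,J]$. Take the least solution of the equations
$$G_r=\{z_1,\dots,z_j\}\cup\bigcup_iZ_iG_{r_i},\tag{9}$$
with the following choices.

- In setting Q, let $b$ be the denominator of the starting value and use $\zeta=1/b$ throughout. Only finitely many values $r$ occur. So (9) is a finite right-linear system with regular coefficients, and its least solution is regular.
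- In setting F, replace (9) by $G_r=\{z_1,\dots,z_r\}$ when $r$ is an integer. Otherwise take the least $k$ with $r\in B^{-k}\mathbb Z$ and use $\zeta=B^{1-k}$. Each round lowers $k$, so $G_r$ is finite.

Each $G_r$ is prefix-free. Two distinct comparable members would begin with the same word of some $Z_i$, and deleting that word would give a shorter counterexample. The error $\Delta=\sup_r|w(G_r)-er|$ is finite, and (9) gives $\Delta\le\omega\Delta$. Hence $\Delta=0$.

For $0<r<L$, use (7) to write $r=\sum_i\omega_ir_i$ with $r_i\in A\cap[r/\sqrt\omega,J]$, and set $G_r=\bigcup_iZ_iG_{r_i}$. After finitely many rounds, all values have reached $[L,J]$.

*Step 4: removing the factor $e$.* Write $G_r^{u,v}$ for the code just built. The numbers $a_{u,v}=w(u)^{J+1}w(v)^2$, for $(u,v)\in U\times V$, lie in no common maximal ideal of $A$. Let $\gamma$ be their sum. For $d\in A\cap(0,\gamma]$, (7) gives $d=\sum a_{u,v}r_{u,v}$ with $r_{u,v}\in A\cap(0,J]$. The code $\bigcup_{u,v}uv\,G^{u,v}_{r_{u,v}}$ has weight $d$. For $d=0$, use the empty code. ∎

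**Proof of Lemma 6.1.** (a) Let $m_n$ count the loops with weight in $(\beta^{n+1},\beta^n]$. These loops are separated, since extending a loop to a longer one multiplies its weight by at most $\beta$. The sequence $m_n\beta^{ns}$ is unbounded because $s<\sigma_C$.

Choose $n$ so that $m=m_n$ and $\theta=w(V)\beta^{n+1}$ satisfy $m\theta^s\ge1$, and list these loops as $x_1,\dots,x_m$. The codes
$$W_i=Vx_i\cup U^iV\qquad(1\le i\le m)$$
are separated and unimodular, and each has weight above $\theta$.

Put $\kappa=(\gamma\theta)^s$, and give each zero $d_j$ the empty code. For the others, let $n_j\ge1$ be the largest integer with $\gamma\theta^{n_j}\ge d_j$. Then
$$\sum_jm^{-n_j}\le\sum_j\theta^{sn_j}\le\sum_j\Big(\frac{d_j}{\gamma\theta}\Big)^s\le1.$$
Kraft's inequality gives a prefix code over $\{1,\dots,m\}$ with lengths $n_j$. Substituting $W_i$ for $i$ yields separated unimodular codes $P_j$ with $w(P_j)>d_j/\gamma$. By (7), $d_j=\sum_{x\in P_j}w(x)d_x$ with $d_x\in A\cap(0,\gamma)$. Follow each $x\in P_j$ by a code of weight $d_x$ from Lemma A.2.

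(b) For large $n$, (7) gives $D^{-n}=\sum_{x\in X}\vec p(x)d_x$ with $d_x\in A\cap(0,\gamma)$. Follow each $x\in X$ by a code of weight $d_x$. ∎

### A.2 Changing the Ring of the Target

The first half of the next proof adapts the classical argument of Fliess (1975) for passing from nonnegative rational weights to natural ones.

**Lemma A.3.** *If a finite-state LM $q$ has all its prefix probabilities in $A=\mathbb Z[1/D]$, then it is finite-state over $A$.*

*Proof.* Let $\mathcal V$ be the space of functions $y\mapsto vM_y\mathbf 1$, where $v$ is a rational row vector. Let $\mathcal V_+$ be the polyhedral cone given by $v\ge0$, and $\Lambda$ the set of $A$-valued members of $\mathcal V$. Evaluation at finitely many strings embeds $\Lambda$ in some $A^m$, so $\Lambda$ is a finitely generated $A$-module. Let $\Lambda_0$ be the integer span of a finite generating set.

By Gordan's lemma, the lattice points $\mathcal V_+\cap\Lambda_0$ form a finitely generated monoid. Every element of $\Lambda$ enters $\Lambda_0$ after multiplication by a power of $D$. Hence finitely many nonzero $\phi_j$ generate $\mathcal V_+\cap\Lambda$ with nonnegative coefficients in $A$. Rescale them by powers of $D$ so that each $n_j=\phi_j(\varepsilon)$ is a positive integer.

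The set $\mathcal V_+\cap\Lambda$ contains $\vec q$ and is closed under $\phi\mapsto\phi(a\,\cdot)$. Thus
$$\vec q=\sum_j\alpha_j\phi_j,\qquad\phi_i(ay)=\sum_jN_a[i,j]\phi_j(y),$$
with nonnegative coefficients in $A$. Moreover $\sum_j\alpha_jn_j=1$ and $\sum_{a,j}N_a[i,j]n_j=\sum_a\phi_i(a)\le n_i$.

Create $n_j$ copies of state $j$, each with initial weight $\alpha_j$. For each symbol $a$ and each copy of $j$, divide $N_a[i,j]$ among the $a$-arcs into that copy from the copies of $i$. The last inequality lets us do this greedily, within $A$, so that no state has outgoing weight above 1. Use the deficit as the stopping weight.

By induction on $|y|$, the total weight of paths labeled $y$ from the copies of $i$ is $\phi_i(y)$. So the new automaton assigns $y$ the weight $\vec q(y)-\sum_a\vec q(ya)=q(y)$. These weights sum to 1, so deleting unreachable states makes it trim. ∎

## B Proofs of the Negative Results

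We use the following observation twice. If $q'$ is a unigram LM with $\sigma(q')<\sigma(p)$, then
$$q=(1-\eta)\mathbf 1_\varepsilon+\eta q'\tag{10}$$
is an image of $p$ for all small $\eta>0$. Indeed, apply Lemma 6.2 to $q'$ in setting R, using a component of largest exponent. Lemma 6.1 provides disjoint ports of probabilities $\eta\pi(\xi)$. Run the corresponding simulation in each port, and output $\varepsilon$ elsewhere.

**Proof of Theorem 4.2(a).** For each component that is not coprime, fix a prime dividing all its cycle weights. Choose integers $2\le m<N$, with $N$ divisible by none of these primes, such that
$$\tau=\log m/\log N\in(\sigma^*(p),\sigma(p)).$$
Such values are dense in the interval. Let $q'$ have $m$ letters of probability $1/N$ each, and define $q$ by (10) with small rational $\eta$. This is a finite-state image of exponent $\tau$.

Suppose it is a transduction, and consider the representation (1). For nonempty $y$, $q(y)$ is a positive constant times $N^{-|y|}$. The vectors $\lambda M_y$ with $y\ne\varepsilon$ span an invariant subspace. On it, the nonzero functional $v\mapsto v\rho$ satisfies $vM_a\rho=v\rho/N$. So the one-dimensional representation $a\mapsto1/N$ is a composition factor of $a\mapsto M_a$.

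The $M_a$ are block triangular with respect to the components of the product machine. By the Jordan–Hölder theorem, this factor occurs in the diagonal block of one component $\Gamma$. Consequently,
$$N^{-|y|}\text{ is an eigenvalue of }M_y^\Gamma\text{ for every }y.\tag{11}$$
The component $\Gamma$ projects into a single source component $C$.

*Suppose $C$ is coprime.* Then $\sigma_C<\tau<1$. By (11), the entries of the nonnegative matrix $M_y^\Gamma$ sum to at least $N^{-|y|}$. Subadditivity and unambiguity give
$$\sum_{y\ne\varepsilon}N^{-\tau|y|}\le\sum_{\text{paths in }\Gamma}w^\tau\le|\Gamma|^2\sum_{\text{paths in }C}w^\tau<\infty.$$
But the left side diverges, because $N^\tau=m$.

*Suppose $C$ is not coprime,* and let $\ell$ be its chosen prime. Every cycle of $\Gamma$ scans some input, so $\ell$ divides its weight. A path decomposes into simple cycles and a simple path. Hence the weights of paths in $\Gamma$ tend to zero $\ell$-adically, uniformly as their length grows.

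It follows that $\sum_k(E^\Gamma)^k$ converges $\ell$-adically too, to the same matrix $(I-E^\Gamma)^{-1}$. Each entry of $(M_a^\Gamma)^n$ is thus an $\ell$-adic sum over paths of length at least $n$, so these matrices tend to zero. This contradicts (11), since $1/N$ is an $\ell$-adic unit. ∎

**Proof of Theorem 4.2(b).** Let the first letter be uniform on $\{\mathtt a,\mathtt b\}$, with these conditional probabilities afterward:

| Previous letter | $\mathtt a$ | $\mathtt b$ | Stop |
|---|---|---|---|
| $\mathtt a$ | $1/2$ | $1/3$ | $1/6$ |
| $\mathtt b$ | $1/5$ | $1/7$ | $23/35$ |

The only component with cycles is coprime. Let $q$ be the law of the reversed string, which is finite-state by transposition.

Suppose $q=p\circ f$. Since $\sum_yq(y)^2=\sum_xp(x)^2$, the function $f$ is injective on the support of $p$, so it preserves probabilities there. The presence of 23 in $p(x)$ determines the last letter of $x$. The powers of $2,3,5,7$ then determine its four bigram counts. For $n,m\ge1$, no other string has the probability of $\mathtt a^n\mathtt b^m$, and so
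$$f(\mathtt a^n\mathtt b^m)=\mathtt b^m\mathtt a^n .$$

If an FST computes $f$, then for large $n,m$ an accepting path contains a cycle scanning some $\mathtt a^i$ and a later cycle scanning some $\mathtt b^j$, with $i,j\ge1$. Repeating either cycle and counting output letters shows that they emit $\mathtt a^i$ and $\mathtt b^j$. An $\mathtt a$ therefore precedes a $\mathtt b$ in the output, a contradiction. ∎

**Proof of Proposition 5.2.** Some prime $\ell\nmid D$ divides the probability of every letter except possibly one, say $\mathtt c$. Let $q'$ have two letters of probability $D^{-k}$, with $k$ so large that $\sigma(q')<\sigma(p)$. Define $q$ by (10), with $\eta$ a small power of $1/D$. This is a finite-state image whose prefix probabilities are powers of $1/D$.

Suppose an FST with finite decompositions realizes $q$. By (2), each $\mathcal Q(y)\cup\mathcal R(y)$ contains a power of $\mathtt c$, since otherwise $\ell$ would divide $\vec q(y)$. The precovers of the $2^n$ targets of length $n$ are disjoint, so these powers are distinct.

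For $|y|=n$, both $\mathcal P(y)$ and its complement have nondeterministic automata with $O(n)$ states. The strings with an extension in each are therefore recognized with $O(n^2)$ states. They are all prefixes of members of $\mathcal Q(y)\cup\mathcal R(y)$, so they form a finite language and have length $O(n^2)$. They also include every proper prefix of such a member. We obtain $2^n$ distinct powers of $\mathtt c$ of length $O(n^2)$, which is impossible for large $n$. ∎

## C Related Work

Snæbjarnarson et al. (2026a) introduce transduced LMs and the quotient–remainder decomposition, and give sufficient conditions for a particular transducer to have finite decompositions. Later work adds unbiased estimation (Snæbjarnarson et al., 2026b) and applications to surprisal (Kiegeland et al., 2026). In each case the transformation is part of the input.

Nowak et al. (2024) compare LMs up to finite-state post-processing, and obtain a nondeterministic finite-state model from a deterministic one built for it. Corollary 4.4 shows that, for rational weights, uniform random typing on a large enough alphabet already suffices. To our knowledge, the targets reachable from a *prescribed* source have not been characterized before.

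Exact simulation by automata is classical when the input never ends (von Neumann, 1951; Knuth & Yao, 1976; Mossel & Peres, 2005). The recursion in Lemma 6.2 follows the pattern of the restart protocols of Kozen & Soloviev (2018), who also use Kraft's inequality to select codewords. Lemma A.2 extends the periodic digit expansions used by Knuth and Yao, and (3) resembles their count of nodes in a generating tree. With unending independent input, a fair coin is always available, so Example 2 has no counterpart there.

Theorem 4.1 has the shape of the lower-entropy factor theorem of Boyle (1983) and the finitary coding theorem of Keane & Smorodinsky (1977). In those results too, a strict inequality between growth rates removes all but the evident obstructions. They concern infinite sequences, and we do not use them. For equal growth, Béal et al. (2006) construct finite-state bijections between regular languages with the same number of strings of each length. Theorem 4.2(b) shows that the analogous statement for strings of each probability is false. The ring condition in Theorem 5.1 parallels the role of clopen values for measures on Cantor space (Akin, 2005).

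## D Limitations

**Critical exponents.** We do not solve the realization problem when $\sigma^*(p)\le\sigma(q)\le\sigma(p)$. Theorem 4.2 shows that packing alone is insufficient there.

**Sources.** The source must have a deterministic finite automaton with rational weights. Nondeterministic sources, irrational weights and unbounded memory are not covered. Richness is shown to be necessary only for unigram sources.

**Size.** The constructed transducers may be very large, and Corollary 4.3 comes with no useful bound on running time.
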